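# The Measurement Cost of Rank-Based Sparsity Order Estimation at Polynomial Precision

Claude

*Autonomous unpublished manuscript*

**Abstract.** A rank test estimates the sparsity order of a signal in $\mathbb C^N$ from one vector of $m$ linear measurements. It maps this vector linearly to a matrix and counts the singular values above a threshold. We study tests that are correct for every signal of order at most $K$ with nonzero entries of modulus at least one, and for every noise vector of norm about $N^{-\theta}$. For $N\ge K^4$ and $\theta$ above an absolute constant, we prove that the least number of measurements is
$$K^{\,1+(1+o(1))/\log_2\theta}$$
up to a factor polylogarithmic in $\theta$. The term $o(1)$ tends to zero as $\theta\to\infty$, uniformly in $K$ and $N$. Hence $K^{1+\epsilon}$ measurements are compatible with polynomially small noise, while $K^{1+o(1)}$ measurements are not. The converse rests on an inverse theorem for Khatri-Rao products. If the product has rank not much larger than $K$, then polynomially many columns of one factor lie extremely close to a subspace of dimension below $K$. The matching design combines a multivariate Vandermonde matrix with a small random matrix.

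## I. Introduction

Compressive sensing recovers a vector with at most $K$ nonzero entries from $O(K\log N)$ noisy linear measurements [3]. The actual number of nonzero entries, called the sparsity order, is usually unknown. Semper, Römer, Hotz and Del Galdo [1], continuing [2], showed that it can be read from a single observation vector without recovering the signal. For suitably structured sensing matrices, the observations can be rearranged into a matrix whose rank is the sparsity order.

Their designs have two extremes. With non-overlapping blocks, the sensing matrix is a Khatri-Rao product. Its factors can be well conditioned, but at least $K^2$ measurements are needed. With maximal overlap, it is a Vandermonde matrix and $2K-1$ measurements suffice. However, among $N$ nodes on the unit circle, some $K$ lie in an arc of length $O(K/N)$. The corresponding columns have a singular value of size $O_K(N^{-(K-1)})$ [4], [5].

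Remark 1 of [1] describes a tradeoff between the detectable order and the quality of the sensing matrix. We ask what this tradeoff is when the sensing matrix and the linear rearrangement are both arbitrary. We are mainly interested in noise that is polynomially small in $N$, since $O(\log N)$ bits per measurement are then enough.

### A. Related Work

Other estimators of sparsity are studied in [6], [7]. Multilevel Hankel matrices are standard in multivariate versions of Prony's method [8], [9], and their singular values are used to count sources in [10]. In those works the nodes are given by the problem. Here the nodes and the number of variables are design parameters.

A rank test with few measurements gives two matrices whose Khatri-Rao product has small rank, or equivalently two codes with a small Schur product. Exact classifications are known at and just above the minimal dimension [11], [12], and there are analogues for function fields [13]. These results concern ranks close to $2K$ and do not address conditioning.

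In additive combinatorics, the weak polynomial Freiman-Ruzsa theorem [14] says that a subset of a lattice with doubling constant $L$ has a polynomially large part of dimension $O(\log L)$. Also, every $X\subset\{0,\dots,r-1\}^d$ satisfies $|X+X|\ge |X|^{\log(2r-1)/\log r}$. This inequality was proved in [16] and sharpens one from [15]. Our converse can be viewed as a metric counterpart of these statements for arbitrary vectors, where no group is available. Its proof uses neither of them.

Several tools are borrowed: radial isotropic position [17], [18], the Welch bound [19], and Oppenheim's inequality [20]. Forcing a small determinant by clustering points is the idea of the Bombieri-Pila method [21]. Lemma II.2 is a metric version of a classical interpolation argument, in which one multiplies two functions that vanish to high order at many points. The design uses nets sorted by coefficient size, as in [22]. Khatri-Rao multiplication with random factors is used to improve robust independence in [23].

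### B. Contributions

Theorem II.1 determines the tradeoff, including the leading constant in the exponent. It holds for all $N\ge K^4$ and all sufficiently large noise exponents $\theta$, with absolute constants. It has two consequences for large $K$.

- With $K^{1+\epsilon}$ measurements and small $\epsilon$, the best noise exponent is $2^{1/\epsilon}$, up to a factor polynomial in $1/\epsilon$.
- The least product of the number of measurements and the logarithmic precision is $K\,4^{\sqrt{\log_2K}}\log N$, up to a factor polylogarithmic in $K$.

The main step is the inverse theorem, Theorem II.2. It assumes no algebraic structure and no general position, and its bounds do not depend on the numbers of rows of the factors. It also applies to tests that are allowed to underestimate the order by a large factor.

### C. Notation

Logarithms are to base two, and $[N]=\{1,\dots,N\}$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\sigma_1\ge\sigma_2\ge\cdots$ are singular values. We write $\diamond$ for the Khatri-Rao product, $\circ$ for the entrywise product, and $\preceq$ for the semidefinite order. The matrix $U_T$ consists of the columns of $U$ indexed by $T$, and $\operatorname{vol}(U_T)=\det(U_T^*U_T)^{1/2}$. The average over a finite set $S$ is $\mathbb E_{i\in S}$. Constants in $O(\cdot)$ without a subscript are absolute.

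## II. Sparsity Order Estimation

### A. Data model setup

We observe $b=Ax+n$, where $A\in\mathbb C^{m\times N}$ has columns $a_i$, the signal $x$ is sparse, and $n$ is noise.

**Definition II.1.** A *rank test* consists of $A$ and a linear map $\mathcal R:\mathbb C^m\to\mathbb C^{k\times\ell}$, with $k,\ell$ arbitrary, normalized by $\|a_i\|\le1$ and $\|\mathcal R(b)\|\le\|b\|$. It has *order* $K$ and *margin* $\gamma>0$ if every $x$ with exactly $s$ nonzero entries, $1\le s\le K$, satisfies
$$\operatorname{rk}\mathcal R(Ax)=s,\qquad \sigma_s(\mathcal R(Ax))\ge\gamma\min_{x_i\ne0}|x_i|.$$
Let $m^*(K,N,\theta)$ be the least $m$ for which a test of order $K$ and margin $N^{-\theta}$ exists.

The margin is the noise tolerance up to a factor of two. Suppose that the nonzero entries of $x$ have modulus at least one and that $\|n\|<\gamma/2$. By Weyl's inequality, exactly $s$ singular values of $\mathcal R(b)$ exceed $\gamma/2$.

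Conversely, scale $\mathcal R$ to have norm one. Suppose that counting singular values above a threshold $\tau$ is correct for all such signals and all $\|n\|\le\gamma$. The zero signal gives $\tau\ge\gamma$. Taking $n=0$ gives the bound on $\sigma_s$, and scaling $x$ up gives $\sigma_{s+1}=0$. So the test has margin $\gamma$.

**Theorem II.1.** There are absolute constants $C_0,\theta_0$ such that for all $K\ge2$, $N\ge K^4$ and $\theta\ge\theta_0$,
$$\left|\log\frac{m^*(K,N,\theta)}{K}-\frac{\log K}{\log\theta}\right|\le C_0\left(1+\frac{\log K}{(\log\theta)^2}\right)\log\log\theta .$$

The proof is completed in Section IV. The lower bound comes from the following statement, which occupies the rest of this section.

**Theorem II.2.** Let $J\ge1$, $K\ge2$ and $N\ge K^4$ be integers. Let $U,V$ be complex matrices, each with $N$ unit columns, such that
$$\operatorname{rk}(U\diamond V)\le 2^{-13}J^{-2}K^{1+1/(J+8)}.\tag{1}$$
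Then one of $U,V$ has $\lfloor N^{1/3}\rfloor$ columns within distance
$$\varepsilon=N^{\,3-2^{J-7}/(J+8)}\tag{2}$$
of a common subspace of dimension less than $K$.

We first find clusters of columns that lie near small subspaces at low precision. We then show that the precision can almost be squared, while the dimension grows by roughly the oversampling ratio. Finally, we repeat the argument inside the clusters and collect the gains with a determinant potential.

### B. Clusters in isotropic position

In this subsection and the next, $S$ is a finite set and $u_i,v_i\in\mathbb C^K$, $i\in S$, are unit vectors. We put $w_i=u_i\otimes v_i$ and assume
$$\mathbb E_{i\in S}u_iu_i^*=\mathbb E_{i\in S}v_iv_i^*=I/K,\qquad \dim\operatorname{span}\{w_i\}\le m=LK.\tag{3}$$
Here $L\ge1$, and $m$ need not be an integer.

**Definition II.2.** A *$(D,\rho,\eta)$-system* consists of:

- at most $8m$ disjoint nonempty subsets $E\subset S$, called clusters;
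- two subspaces $P,Q$ of dimension at most $D$;
- for each cluster $E$, subspaces $P_E,Q_E$ of dimension at most $\rho$ such that
$$\operatorname{dist}^2(u_i,P+P_E)\le\eta,\qquad \operatorname{dist}^2(v_i,Q+Q_E)\le\eta\qquad(i\in E).$$

An index $i$ is *absorbed* by $(P,Q)$ if $\operatorname{dist}^2(u_i,P)<1/2$ or $\operatorname{dist}^2(v_i,Q)<1/2$.

**Lemma II.1.** Assume (3). For every $\eta>0$ there is a $(0,128L^2/\eta,\eta)$-system covering at least half of $S$.

*Proof.* Let $\Pi$ be the orthogonal projector onto the span of the $w_i$. Define the positive semidefinite $K\times K$ matrices
$$T_j=(I\otimes v_j)^*\Pi(I\otimes v_j),\qquad T_j'=(u_j\otimes I)^*\Pi(u_j\otimes I).$$
By (3), each has average trace at most $L$. Thus the set $Y$ of indices with $\operatorname{tr}T_j+\operatorname{tr}T_j'\le8L$ contains at least three quarters of $S$.

We choose the clusters one at a time. While less than half of $S$ is covered, the uncovered part $Z$ of $Y$ has size at least $|S|/4$. The matrix $\mathbb E_{i\in Z}w_iw_i^*$ has trace one and rank at most $m$, so its square has trace at least $1/m$. Hence some $j\in Z$ satisfies
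$$\mathbb E_{i\in Z}\,\alpha_i\beta_i\ge\frac1m,\qquad\text{where }\alpha_i=|u_j^*u_i|^2,\quad\beta_i=|v_j^*v_i|^2.$$
By (3), both $\alpha_i$ and $\beta_i$ have average at most $4/K$ on $Z$. The indices with $\alpha_i<1/(16L)$ therefore contribute at most $1/(4m)$, and the same holds for $\beta_i$. Consequently,
$$E=\{i\in Z:\ \alpha_i,\beta_i\ge1/(16L)\}$$
has size at least $|Z|/(2m)\ge|S|/(8m)$. We take $E$ as the next cluster. There can be at most $8m$ such clusters.

For $i\in E$, the inequality $w_iw_i^*\preceq\Pi$ gives $\beta_iu_iu_i^*\preceq T_j$, and so $u_iu_i^*\preceq16L\,T_j$. The last matrix has trace at most $128L^2$. Let $P_E$ be spanned by its eigenvectors with eigenvalue above $\eta$. Then $\dim P_E\le128L^2/\eta$, and $|f^*u_i|^2\le\eta$ for every unit vector $f\perp P_E$. The space $Q_E$ is obtained from $T_j'$ in the same way. ∎

### C. Squaring the precision

If we project away the subspaces of a cluster from both factors, its tensors $w_i$ become quadratically small. Since all tensors lie in a space of dimension $m$, only few clusters can contribute many new directions at this finer scale. The next lemma makes this precise.

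**Lemma II.2.** Assume (3). Let $h\ge1$ and $\lambda=2h^2L$. Consider a nonempty $(D,\rho,\eta)$-system with $0<\eta\le1$ and $1\le\rho\le K/h$. Then there is a
$$\left(D+2K/h,\ \lambda\rho,\ 4h\lambda\,\eta^{2-2/h}\right)\text{-system}$$
with common subspaces $P'\supset P$ and $Q'\supset Q$. Its clusters arise from the old ones by deleting the indices absorbed by $(P',Q')$ and at most $2|S|/h$ further indices.

*Proof.* Put
$$q=\left\lfloor\frac K{h\rho}\right\rfloor\ge\frac K{2h\rho},\qquad \tau=\frac{\eta^2}{\rho},\qquad \Lambda=\eta^{-2/h},\qquad C_E=\mathbb E_{i\in E}w_iw_i^*.$$

*Step 1: a greedy choice of clusters.* Starting from $\Sigma_0=0$, choose clusters $E_1,\dots,E_q$, with repetitions allowed. At step $a$, choose $E_a$ to maximize
$$f_a=\log\det(I+\Sigma_a/\tau),\qquad \Sigma_a=\Sigma_{a-1}+C_{E_a}.$$
The matrix $\Sigma_q$ has trace $q$ and rank at most $m$. Concavity and $q\rho\le m$ give
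$$f_q\le m\log\left(1+\frac q{m\tau}\right)\le m\log(1+\eta^{-2})\le mh\log(1+\Lambda).$$
Since $f_0=0$ and $mh/q\le\lambda\rho$, some $0\le a<q$ has
$$f_{a+1}-f_a\le\Delta:=\lambda\rho\log(1+\Lambda).$$
Fix this $a$ and write $\Sigma=\Sigma_a$. By the greedy choice, every cluster $E$ satisfies
$$\log\det\left(I+C_E^{1/2}(\tau I+\Sigma)^{-1}C_E^{1/2}\right)\le\Delta.\tag{4}$$

*Step 2: removing the chosen clusters.* Let
$$P_1=P+\sum_{c\le a}P_{E_c},\qquad Q'=Q+\sum_{c\le a}Q_{E_c}.$$
The compression of $\sum_{c\le a}\mathbb E_{i\in E_c}u_iu_i^*$ to $P_1^\perp$ has trace at most $q\eta$. It thus has at most $q\rho$ eigenvalues above $\eta/\rho$. Add the corresponding eigenvectors to $P_1$ and call the result $P'$. Both $P'$ and $Q'$ have dimension at most $D+2q\rho\le D+2K/h$.

Let $u_i'$ and $v_i'$ be the projections of $u_i$ and $v_i$ onto $P'^\perp$ and $Q'^\perp$. Let $\Pi'$ be the orthogonal projector onto $P'^\perp\otimes Q'^\perp$. On the chosen clusters we have $\|v_i'\|^2\le\eta$, and therefore
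$$\Pi'\Sigma\Pi'\preceq\Big(\sum_{c\le a}\mathbb E_{i\in E_c}u_i'u_i'^*\Big)\otimes\eta I\preceq\tau I.$$
It follows that $\|\Pi'(\tau I+\Sigma)^{1/2}\|^2\le2\tau$, which is equivalent to $\Pi'\preceq2\tau(\tau I+\Sigma)^{-1}$. By (4), every cluster satisfies
$$\log\det\left(I+\frac1{2\tau}\mathbb E_{i\in E}(u_i'\otimes v_i')(u_i'\otimes v_i')^*\right)\le\Delta.\tag{5}$$

*Step 3: returning to the factors.* Oppenheim's inequality [20] states that $\det(X\circ Y)\ge\det X\prod_iY_{ii}$ for positive semidefinite $X,Y$. Fix a cluster $E$. For $i\in E$, write $v_i'=\|v_i'\|\hat v_i$ with a unit vector $\hat v_i$, and set
$$z_i=\frac{\|v_i'\|\,u_i'}{\sqrt{2\tau|E|}}.$$
Take $X=I+\operatorname{Gram}(z_i)$ and $Y=\operatorname{Gram}(\hat v_i)$. Then $X\circ Y=I+\operatorname{Gram}(z_i\otimes\hat v_i)$ has the determinant appearing in (5). So the eigenvalues $\mu_j$ of $\sum_{i\in E}z_iz_i^*$ satisfy
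$$\sum_j\log(1+\mu_j)\le\lambda\rho\log(1+\Lambda).$$
At most $\lambda\rho$ of them exceed $\Lambda$. Let $P_E'\subset P'^\perp$ be the span of their eigenvectors. For the other eigenvalues, concavity gives $\log(1+\mu_j)\ge\mu_j\log(1+\Lambda)/\Lambda$, so their sum is at most $\Lambda\lambda\rho$. This means
$$\mathbb E_{i\in E}\,\|v_i'\|^2\operatorname{dist}^2(u_i,P'+P_E')\le2\tau\Lambda\lambda\rho=2\lambda\eta^{2-2/h}.$$
Delete the indices whose term exceeds $h$ times this bound. They form at most a fraction $1/h$ of $E$.

Since (5) is symmetric in the two factors, the same argument produces $Q_E'$ and deletes at most another fraction $1/h$. Every remaining index that is not absorbed has $\|u_i'\|^2,\|v_i'\|^2\ge1/2$. Both of its squared distances are therefore at most $4h\lambda\eta^{2-2/h}$. Clusters that have become empty are discarded. ∎

**Lemma II.3.** Assume (3), with $m$ equal to the right side of (1). Put $\vartheta=2^{J-4}/(J+8)$. There are a set $E\subset S$ with $|E|\ge|S|/(32m)$ and a matrix $H$ with $|\det H|\ge1$ such that
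$$\|Hu_i\|\le K^{-2\vartheta}\qquad(i\in E).$$

*Proof.* Take $h=64J$, so that $\lambda=2h^2L=K^{1/(J+8)}$. Set
$$g=2-2/h,\qquad \rho_j=\lambda^{j+7},\qquad \eta_j=\lambda^{-4-g^j}.$$
Since $128L^2\le\lambda^2$, Lemma II.1 gives a $(0,\rho_0,\eta_0)$-system covering half of $S$. For $j<J$ we have $h\rho_j\le K$. Moreover, $4h\le\lambda$ and $g\ge3/2$ imply
$$4h\lambda\,\eta_j^{\,g}\le\lambda^{2-4g-g^{j+1}}\le\eta_{j+1}.$$
Thus $j\le J$ applications of Lemma II.2 yield a $(2jK/h,\rho_j,\eta_j)$-system, provided that the clusters are not exhausted.

To check this, note that the common subspaces are nested and have dimension at most $K/32$. By (3) and Markov's inequality, each of the two absorbs at most $|S|/16$ indices in total. The other deletions remove at most $2J|S|/h=|S|/32$ indices. So more than $|S|/4$ indices remain at every stage.

After $J$ steps, some cluster $E$ therefore has at least $|S|/(32m)$ elements. The space $W=P+P_E$ has dimension at most $K/32+K/\lambda\le K/2$. Let $H$ act as $\eta_J^{1/4}$ on $W$ and as $\eta_J^{-1/4}$ on $W^\perp$. Then $\det H\ge1$. Since $g^J\ge2^J(1-J/h)\ge2^{J-1}$, every $i\in E$ satisfies
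$$\|Hu_i\|^2\le2\eta_J^{1/2}\le\lambda^{-2^{J-2}}=K^{-4\vartheta}.\qquad∎$$

### D. The converse for arbitrary sensing matrices

For unit vectors $u_i\in\mathbb C^K$ and an index set $S$, define
$$\Psi(S)=\inf_{|\det G|\ge1}\ \sum_{i\in S}\log\|Gu_i\|.$$
We need the following quantitative form of the theorem of Barthe and Forster [17], [18].

**Lemma II.4.** Let $\delta>0$. Suppose that every $s$ of the vectors contain $K$ whose determinant has modulus at least $(2\delta)^K$. If $|S|>Ks$, then $\Psi(S)\ge|S|\log\delta$ and the infimum is attained. At a minimizer, the vectors $\hat u_i=Gu_i/\|Gu_i\|$ satisfy $\mathbb E_{i\in S}\hat u_i\hat u_i^*=I/K$.

*Proof.* Fix $G$ and put $t_i=\log(\|Gu_i\|/\delta)$. Consider the $s$ indices of $S$ with the smallest $t_i$, and let $t^*$ be the largest of these values. Among these indices, choose a basis $T$ with $|\det U_T|\ge(2\delta)^K$. Hadamard's inequality for $GU_T$ gives $t^*\ge0$.

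Any unit vector $u_i$ has a coefficient of modulus at least $1/K$ in this basis. Exchanging $u_i$ with the corresponding basis vector leaves a determinant of modulus at least $(2\delta)^K/K\ge\delta^K$. Hadamard's inequality now gives $t_i\ge-(K-1)t^*$. Hence
$$\sum_{i\in S}t_i\ge(|S|-s)t^*-s(K-1)t^*\ge t^*\ge0.$$
This proves the lower bound. It also shows that $t^*$ is bounded along a minimizing sequence. There are only finitely many bases $T$, so $G$ is bounded as well, and the infimum is attained.

Finally, replace a minimizer $G$ by $\exp(yX)G$, with $X$ Hermitian and traceless, and differentiate at $y=0$. This gives $\sum_i\hat u_i^*X\hat u_i=0$ for all such $X$, which is the last assertion. ∎

*Proof of Theorem II.2.* Let $m$ be the right side of (1), and let $s=\lfloor N^{1/3}\rfloor\ge K$. Applying a generic linear functional to the second factor shows that $\operatorname{rk}U\le m$. We may therefore assume $m\ge K$, which in particular forces $N>32$.

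Suppose that the conclusion fails. In any $s$ columns of $U$, we can then choose $K$ columns successively, each at distance more than $\varepsilon$ from the span of the previous ones. Their volume is at least $\varepsilon^K$. The same holds for $V$.

*Step 1: reduction to $K$ rows.* Let $\Gamma$ be a standard complex Gaussian matrix with $K$ rows. For $|T|=K$, the variable $|\det\Gamma U_T|$ is distributed as $\operatorname{vol}(U_T)|\det\Gamma_0|$, where $\Gamma_0$ is a square Gaussian matrix. Moreover, $|\det\Gamma_0|^2$ is a product of independent gamma variables of shapes $1,\dots,K$. Their moments of order $-1/2$ are $\sqrt\pi$ for shape one and at most one otherwise. Thus $\mathbb E|\det\Gamma_0|^{-1}<2$.

Since also $\mathbb E\|\Gamma u_i\|^2=K$, Markov's inequality and a union bound give a matrix $\Gamma$ with
$$|\det\Gamma U_T|\ge\frac{\operatorname{vol}(U_T)}{8N^K}\quad\text{for all }|T|=K,\qquad 0<\|\Gamma u_i\|\le2N\quad\text{for all }i.$$
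Replace $u_i$ by $\Gamma u_i/\|\Gamma u_i\|$, and treat $V$ likewise. The rank of the Khatri-Rao product does not increase. Both new families satisfy the hypothesis of Lemma II.4 with
$$\delta=\varepsilon/(32N^2).$$

*Step 2: accumulating the gains.* Let $N_0=32mKs$. We claim that every $S\subset[N]$ with $|S|>Ks$ satisfies
$$\Psi(S)\ge|S|\log\delta+\vartheta|S|\log(|S|/N_0).\tag{6}$$
For $|S|\le N_0$, this follows from Lemma II.4. For larger sets we use induction on $|S|$.

Let $G$ attain $\Psi(S)$, and choose a corresponding minimizer for the vectors $v_i$. After these transformations and normalization, (3) holds on $S$. Lemma II.3 provides $E$ and $H$. Shrink $E$ to size $\lceil|S|/(32m)\rceil$ and put $F=S\setminus E$. Then $|F|\ge|E|>Ks$. Using $HG$ on $E$ and $G$ on $F$, we obtain
$$\Psi(S)\ge\Psi(E)+\Psi(F)+2\vartheta|E|\log K.$$
On the other hand, (1) gives $32em\le K^{10/9}$, and hence
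$$|E|\log\frac{|S|}{|E|}+|F|\log\frac{|S|}{|F|}\le|E|\log(32em)\le2|E|\log K.$$
Together with the induction hypothesis for $E$ and $F$, these inequalities prove (6).

*Step 3: the contradiction.* The choice $G=I$ shows that $\Psi([N])\le0$. Thus (6) gives $\delta\le(N_0/N)^\vartheta$. Since $N\ge K^4$, we have $N_0\le K^{19/9}N^{1/3}\le N^{7/8}$. Therefore
$$\varepsilon\le32N^{2-\vartheta/8}<N^{3-\vartheta/8}=\varepsilon,$$
which is impossible. ∎

**Corollary II.1.** Let $J,K,N,\varepsilon$ be as in Theorem II.2. Consider a rank test in which every $\mathcal R(a_i)$ has rank one and $m$ is at most the right side of (1). There is a set $E$ of $\lfloor N^{1/3}\rfloor$ indices such that
$$\sigma_K(\mathcal R(Ax))\le\varepsilon\|x\|_1$$
for every $x$ supported in $E$. In particular,
$$m^*(K,N,\theta)>2^{-13}J^{-2}K^{1+1/(J+8)}\quad\text{whenever}\quad\frac{2^{J-7}}{J+8}\ge\theta+4.\tag{7}$$

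*Proof.* Write $\mathcal R(a_i)=c_iu_iv_i^{\mathrm T}$ with unit vectors $u_i,v_i$ and $0<c_i\le1$. These matrices lie in the image of $\mathcal R$, so $\operatorname{rk}(U\diamond V)\le m$. Apply Theorem II.2, and replace the columns it provides by their projections onto the subspace. This turns $\mathcal R(Ax)$ into a matrix of rank less than $K$ and changes it by at most $\varepsilon\|x\|_1$.

For (7), let $x$ be the indicator of $K$ elements of $E$. It shows that a test of order $K$ with so few measurements has margin at most $K\varepsilon<N^{-\theta}$. ∎

Thus the obstruction is not caused by the demand for an exact count. With too few measurements, even a signal with $\lfloor N^{1/3}\rfloor$ unit entries can have effective rank below $K$.

## III. Sensing Matrix Design

The overlapping design of [1] is a Khatri-Rao product of a Vandermonde matrix and an unstructured matrix. We keep this form, but use a Vandermonde matrix in $d$ variables. Each additional variable costs a factor of about two in measurements and lowers the degree needed in each variable.

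**Algorithm III.1.**

*Input:* $K$, $N$, and integers $d,h\ge1$, $r\ge2$ with $r^d\ge K$.

*Output:* A sensing matrix $A_0$ and a rearrangement $\mathcal R_0$.

*Procedure:*

1. Set $\beta=\lceil K^{1/h}\rceil$ and $M=16h\beta$.
2. For $i\in[N]$, independently draw $z_i$ uniformly from the torus $\{z\in\mathbb C:|z|=1\}^d$ and a standard complex Gaussian vector $g_i\in\mathbb C^M$.
3. Let the $i$-th column of $A_0$ be $(z_i^c)_{c\in\{0,\dots,2r-2\}^d}\otimes g_i\otimes g_i$.
4. For $a,a'\in\{0,\dots,r-1\}^d$ and $p,p'\in[M]$, set $\mathcal R_0(b)_{(a,p),(a',p')}=b_{(a+a',p,p')}$.

The design has $m=(2r-1)^dM^2$ measurements. Let $\Phi$ have columns $\phi_i=(z_i^a)_{a\in\{0,\dots,r-1\}^d}$, and let $U$ have columns $\phi_i\otimes g_i$. Then
$$\mathcal R_0(A_0x)=U\operatorname{diag}(x)U^{\mathrm T}.\tag{8}$$
In the next two lemmas we assume $K\ge2$, $N\ge K^4$ and $m<N$. In particular, $2^d\le r^dM\le N$.

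### A. The Vandermonde factor

We only need to control half of the singular values of this factor.

**Lemma III.1.** With positive probability, $\sigma_{\lceil s/2\rceil}(\Phi_S)\ge N^{-13r}$ for all $S\subset[N]$ with $1\le s=|S|\le K$.

*Proof.* Let $z$ be uniform on the unit circle. For real $w$ we have $|e^{\mathrm it}-w|\ge|\sin t|$. By rotation and integration, $\mathbb E|z-w|^{-1/2}\le2$ for every $w\in\mathbb C$.

If a polynomial $f$ has degree less than $r$ and leading coefficient $c$, factorization and Hölder's inequality give
$$\mathbb E|f(z)|^{-1/(2r)}\le2|c|^{-1/(2r)}.$$
Apply this one variable at a time. Every nonzero integer polynomial $f$ in $\nu$ variables, of degree less than $r$ in each, then satisfies $\mathbb E|f|^{-1/(2r)}\le2^\nu$.

The determinant of the first $s$ rows of $\Phi_S$ is such a polynomial with $\nu=sd$. It is nonzero because distinct permutations contribute distinct monomials. Since $2^{sd}\le N^s$, its modulus is below $N^{-6rs}$ with probability at most $N^{-2s}$. The union of these events over all $S$ has probability at most $\sum_{s\ge1}N^{-s}<1$.

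Suppose that none of them occurs. All singular values of the square submatrix are at most $s\le N$. If the one with index $\lceil s/2\rceil$ were below $N^{-13r}$, the modulus of the determinant would be below $N^{s/2-13rs/2}\le N^{-6rs}$, a contradiction. Adding rows does not decrease singular values. ∎

### B. The unstructured factor

The Gaussian factor turns this partial control into a bound on the smallest singular value.

**Lemma III.2.** Fix $\Phi$ as in Lemma III.1 and put $\xi=N^{-56r}$. With positive probability, $\sum_i\|g_i\|^2\le4NM$ and $\|Ux\|\ge\xi^h\|x\|$ for every $x$ with at most $K$ nonzero entries.

*Proof.* Let $G$ have rows $g_i^{\mathrm T}$, so that $\|Ux\|=\|\Phi\operatorname{diag}(x)G\|_F$.

For $0\le j<h$ and $1\le s\le K$, let $\mathcal N_{j,s}$ be the set of vectors $y$ with the following properties:

- all entries lie in $\xi^{j+1}(\mathbb Z+\mathrm i\mathbb Z)$ and have modulus at most two;
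- at most $\beta s$ entries are nonzero;
- at least $s$ entries have modulus at least $\xi^j/2$.

Counting positions and values gives
$$|\mathcal N_{j,s}|\le(25N\xi^{-2h})^{\beta s}\le\xi^{-3h\beta s}.$$
For $y\in\mathcal N_{j,s}$, the matrix $\Phi\operatorname{diag}(y)$ has $\lceil s/2\rceil$ singular values of size at least $\frac12\xi^jN^{-13r}\ge\xi^{j+1/4}$. By unitary invariance, the event $\|Uy\|\le\xi^{j+1/2}$ forces $\lceil s/2\rceil M$ independent standard complex Gaussians to have modulus at most $\xi^{1/4}$. Its probability is at most $\xi^{sM/4}=\xi^{4h\beta s}$.

The union of all these events has probability at most $h\sum_{s\ge1}\xi^{hs}\le1/2$. Also, $\|G\|_F^2\le4NM$ with probability at least $3/4$. Fix $G$ that satisfies this bound and avoids all the events. Then $\|U\|\le r^{d/2}\|G\|_F\le2N$.

Now let $x$ have at most $K$ nonzero entries and $\|x\|_\infty=1$. Put $S_j=\{i:|x_i|\ge\xi^j\}$. Since $|S_0|\ge1$ and $|S_h|\le\beta^h$, some $j<h$ satisfies $|S_{j+1}|\le\beta|S_j|$. Set the entries outside $S_{j+1}$ to zero and round the others to the nearest grid point. This gives $y\in\mathcal N_{j,|S_j|}$ with $\|x-y\|\le\sqrt K\,\xi^{j+1}$. Hence
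$$\|Ux\|\ge\xi^{j+1}\left(\xi^{-1/2}-2N\sqrt K\right)\ge\sqrt K\,\xi^h\ge\xi^h\|x\|.\qquad∎$$

**Theorem III.1.** Let $K\ge2$ and $N\ge K^4$. For integers $d,h\ge1$ and $r\ge2$ with $r^d\ge K$,
$$m^*(K,N,114rh)\le(2r-1)^d\left(16h\lceil K^{1/h}\rceil\right)^2.$$

*Proof.* If the right side is at least $N$, use $A=I$ and $\mathcal R(b)=\operatorname{diag}(b)$. Otherwise, take an output of Algorithm III.1 that satisfies both lemmas. By (8), a signal of order $s\le K$ gives a matrix of rank $s$ with
$$\sigma_s\ge\xi^{2h}\min_{x_i\neq0}|x_i|.$$
The columns of $A_0$ have norm $(2r-1)^{d/2}\|g_i\|^2\le4N\sqrt m\le4N^{3/2}$. Each entry of $b$ is used at most $r^d\le N$ times, so $\|\mathcal R_0(b)\|\le\sqrt N\|b\|$. After normalization, the margin is at least $N^{-112rh}/(4N^2)\ge N^{-114rh}$. ∎

## IV. The Tradeoff between Measurements and Precision

*Proof of Theorem II.1.* Write $t=\log\theta$, and let $\theta_0$ be sufficiently large.

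For the lower bound, take the least $J$ allowed in (7). It satisfies $J+8=t+O(\log t)$, and therefore
$$\log\frac{m^*}K\ge\frac{\log K}{J+8}-O(\log t)\ge\frac{\log K}{t}-O\!\left(\frac{\log K\,\log t}{t^2}+\log t\right).\tag{9}$$

For the upper bound, set
$$h=\lceil t^2\rceil,\qquad r_0=\left\lfloor\frac\theta{114h}\right\rfloor,\qquad d=\left\lceil\frac{\log K}{\log r_0}\right\rceil,\qquad r=\lceil K^{1/d}\rceil.$$
Then $2\le r\le r_0$, so $114rh\le\theta$. Also, $\log r_0=t-O(\log t)$.

If $d=1$, then $r=K$. If $d\ge2$, then $K^{1/d}\ge\sqrt{r_0}$. In both cases $r^d\le K(1+r_0^{-1/2})^d$. Theorem III.1 gives
$$\log\frac{m^*}K\le d\left(1+2r_0^{-1/2}\right)+\frac{2\log K}h+2\log(32h)\le\frac{\log K}t+O\!\left(\frac{\log K\,\log t}{t^2}+\log t\right).\qquad∎$$

**Corollary IV.1.** There is an absolute constant $C$ with the following property. Let $\epsilon>0$ be sufficiently small, $K\ge K_0(\epsilon)$ and $N\ge K^4$. A test of order $K$ with at most $K^{1+\epsilon}$ measurements and margin $N^{-\theta}$ exists for $\theta=\epsilon^{-C}2^{1/\epsilon}$. No such test exists for $\theta=\epsilon^{C}2^{1/\epsilon}$.

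*Proof.* For these two choices, as $\epsilon\to0$,
$$\frac1{\log\theta}=\epsilon\mp(C+o(1))\,\epsilon^2\log(1/\epsilon).$$
After division by $\log K$, the error term of Theorem II.1 tends to $(C_0+o(1))\epsilon^2\log(1/\epsilon)$ as $K\to\infty$. Take $C=2C_0$. ∎

For amplitudes between $1$ and $N$ and for $m\le N$, rounding each measurement to $O(\log(N/\gamma))$ bits keeps the error below $\gamma/2$. This makes $m\log(N/\gamma)$ a natural measure of the total cost of a test.

**Corollary IV.2.** Let $K$ be sufficiently large and $N\ge K^4$. The infimum of $m\log(N/\gamma)$ over all tests of order $K$, with $m$ measurements and margin $\gamma$, equals
$$K\log N\cdot2^{\,2\sqrt{\log K}+O(\log\log K)}.$$

*Proof.* For the upper bound, use Theorem II.1 with $\log\theta=\sqrt{\log K}$.

For the lower bound, put $\theta=\max\{\theta_0,\log_N(1/\gamma)\}$ and $t=\log\theta$. Since $\gamma\le1$, the cost is at least $m^*(K,N,\theta)\,\theta\log N/\theta_0$. Any $K$ columns of $A$ are linearly independent, so $m^*\ge K$. This settles the case $t\ge2\sqrt{\log K}$. Otherwise, the first inequality in (9) gives
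$$t+\log\frac{m^*}K\ge(J+8)+\frac{\log K}{J+8}-O(\log\log K)\ge2\sqrt{\log K}-O(\log\log K).\qquad∎$$

## V. Conclusions

For $N\ge K^4$ and large noise exponents, we have determined the leading exponent in the number of measurements that a single-snapshot rank test needs in order to handle all supports. At polynomial precision, the quadratic cost of non-overlapping blocks can be reduced to $K^{1+\epsilon}$. No choice of sensing matrix and linear rearrangement reduces it to $K^{1+o(1)}$. The Vandermonde and Khatri-Rao structure found in [1] attains this exponent once several variables are allowed. Since sparse recovery needs only $O(K\log N)$ measurements, the remaining polynomial overhead for polynomially large $N$ is a cost of reading the order from a rank.

The results are asymptotic, and the constants are too large to guide a design of practical size. The error term in Theorem II.1 does not resolve oversampling ratios that are polylogarithmic in $K$. The exact exponent for a fixed $\theta$, its behaviour as $\theta\to0$, and an explicit version of the random design are not settled here.
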